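\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbf E}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\B}{\{0,1\}}
\newcommand{\Bad}{\mathcal B}
\newcommand{\Halt}{\emptyset'}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}

\title{The Computational Price of Universal Convergence\\
on Individual Random Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hutter and Muchnik constructed an enumerable semimeasure $W$ with two
properties. Its expected Hellinger loss against a computable measure $\mu$
is bounded by a computable function of the index of $\mu$, and its
predictions converge to $\mu$ on every Martin-L\"of random sequence. We
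determine how incomputable any predictor with these properties has to be.
An oracle computes a predictor with the first property iff it has PA degree,
with the second iff it is high, and with both iff it computes the halting
problem. The last statement has a sharp quantitative form. With the halting
problem, the second property is compatible with loss $O(\log k)$ on the
measures of index at most $k$. Without it, this loss must infinitely often
exceed the busy beaver number for programs of \emph{length} proportional
to $k$, and a loss of this order is attainable. Predictors that are too weak
fail on a set of random sequences of Hausdorff dimension one. Finally, no
predictor at all converges on all computably random sequences.
\end{abstract}

\section{Introduction}\label{secIntro}

A predictor reads a sequence bit by bit and announces, before each bit, a
probability for it. Suppose that the bits are drawn from an unknown
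computable measure $\mu$. Solomonoff \cite{Sol78} showed that a single
predictor, given by the universal semimeasure $M$, serves for all $\mu$. Its
total expected error is at most proportional to the length of a program for
$\mu$, so its predictions approach those of $\mu$ with probability~1
(w.p.1).

Hutter and Muchnik \cite{HM04,HM07} studied the stronger requirement of
convergence on each Martin-L\"of (M.L.) random sequence. They showed that
some universal semimeasures violate it. They also constructed an enumerable
semimeasure $W$ that meets it and still has a bound of Solomonoff's type.
Lattimore and Hutter \cite{LH15} extended the negative result to all
universal mixtures, and Milovanov \cite{Mil20} found another predictor with
both guarantees. No computable predictor has either guarantee, whereas $W$
is computable from the halting problem $\Halt$. The negative results just
cited concern particular predictors. They do not say whether something
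computationally weaker could do the work of $W$. For Solomonoff's guarantee
alone, much less than $\Halt$ is enough: some measure that dominates $M$ is
computable from a low oracle \cite{FSY11,JS72}.

In this paper we answer the question for arbitrary predictors. The following
table gives exactly the oracles that compute a predictor with the indicated
guarantees for all computable $\mu$.
\begin{center}
\begin{tabular}{l|cc}
 convergence & no loss bound & computable loss bound\\ \hline
 with probability 1 & high or PA & PA\\
 on all M.L.-random sequences & high & computes $\Halt$
\end{tabular}
\end{center}
Our main result is the second row, together with a sharp bound on the loss.
An M.L.-converging predictor can have loss $O(\kappa)$ on the measures with
programs of $\kappa$ bits. If its oracle does not compute $\Halt$, the loss
is at least
\[
  \BB\bigl(2^{\kappa-O(1)}\bigr)
\]
for infinitely many $\kappa$, where $\BB(n)$ is the longest running time of
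a halting program of at most $n$ bits. We construct such a predictor with
loss at most $\BB(2^{\kappa+O(1)})$. So $W$ has the least possible Turing
degree, even among predictors with vastly worse loss bounds. If no bound is
required, $W$ can be improved to an enumerable semimeasure of incomplete
degree. Some oracles provide each of the two guarantees separately and yet
compute no predictor that has both.

The first row of the table is close to known results. Its left entry is a
probabilistic version of Jockusch's theorem \cite{Joc72} that an oracle
computes a list of sets containing all computable sets iff it is high or PA.
Greenberg, Miller and Nies \cite[Prop.~2.8]{GMN19} showed that dominating
$M$ requires a PA oracle. Both proofs rest on a dichotomy: either one finds
a member of a given effectively closed class, or compactness yields bounds
on running times. We borrow this idea and apply it to a class of random
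sequences. The busy beaver bound needs a further argument, which recovers
the halting probability from the predictor one bit at a time. High oracles
are also known to characterize identification in the limit, for functions
\cite{AB91} and for measures \cite{BS17,BFS18}. The lower bounds there use
the programs that the learner outputs, and a predictor outputs no programs.

Section~\ref{secNot} fixes notation and states the results we quote.
Section~\ref{secWP1} develops the lower bound method and treats convergence
w.p.1. Section~\ref{secLower} contains the lower bounds for M.L.-convergence,
and Section~\ref{secUpper} the matching constructions.
Section~\ref{secOther} varies the notion of randomness, and
Section~\ref{secConc} lists what remains open.

\section{Notation \& Predictors}\label{secNot}

\noindent{\bf Strings.}
Let $\N=\{1,2,\dots\}$. Strings $x,y,u\in\B^*$ are binary, $\ell(x)$ is the
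length of $x$, and $\epsilon$ is the empty string. Infinite sequences are
denoted $\omega,\alpha,z,q$. We write $\omega_{1:t}=\omega_1\dots\omega_t$
and $\omega_{<t}=\omega_{1:t-1}$.

\medskip\noindent{\bf Computability.}
A real function is \emph{enumerable} if it is lower semicomputable. An
oracle $A$ \emph{computes} a real function if it computes rational
approximations to any requested precision. $\Phi_i^A$ is the $i$th oracle
machine run with oracle $A$, and $\Phi_i=\Phi_i^\emptyset$. A
\emph{$\Pi^0_1$ class} is the set of infinite paths through a decidable
binary tree. A function $T$ \emph{dominates} $g$ if $T(n)\ge g(n)$ for almost
all $n$, that is, for all but finitely many.

\medskip\noindent{\bf Oracles.}
$A$ is \emph{high} if it computes a function that dominates all computable
functions. By Martin's theorem this is equivalent to $A'\ge_T\emptyset''$.
$A$ is \emph{low} if $A'\equiv_T\Halt$. $A$ is \emph{PA} if it computes a
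member of the $\Pi^0_1$ class
\[
  Q_{\rm PA}:=\{q\in\B^\infty:\ q_n\ne\Phi_n(n)\text{ whenever }\Phi_n(n)
  \text{ halts}\}.
\]
A PA oracle computes a member of every nonempty $\Pi^0_1$ class. The halting
problem is PA, and there are low PA oracles \cite{JS72}. By a theorem of
Sacks, for every $B$ there is a set $A$, recursively enumerable (r.e.) in
$B$, with $B\le_T A<_T B'$ and $A'\equiv_T B''$. See \cite{Soa87,Nie09} for
these facts.

\medskip\noindent{\bf Busy beavers.}
Fix a universal prefix machine $U$. Let $\BB(n)$ be the longest running time
of a halting program of length at most $n$, or $0$ if there is none. The
function $\BB$ dominates all computable functions, and every function that
dominates $\BB$ computes $\Halt$. The halting probability $\Omega$ of $U$ is
irrational \cite{Cha75}. Let $\Omega_s\nearrow\Omega$ be the contribution of
the programs of length at most $s$ that halt within $s$ steps.

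\medskip\noindent{\bf Semimeasures.}
A semimeasure is a function $\nu:\B^*\to[0,1]$ with
$\nu(x)\ge\nu(x0)+\nu(x1)$. It is a measure if $\nu(\epsilon)=1$ and equality
always holds. Enumerable measures are computable. The uniform measure is
$\lambda(x)=2^{-\ell(x)}$. We fix an effective list $\nu_1,\nu_2,\dots$ of all
enumerable semimeasures such that
\begin{equation}\label{eqNum}
\begin{array}{l}
\text{for every uniformly enumerable sequence of semimeasures }\rho_n\\
\text{there is a }c\in\N\text{ with }\rho_n\in\{\nu_1,\dots,\nu_{cn}\}
\text{ for all }n.
\end{array}
\end{equation}
For instance, put the $n$th member of the $i$th such sequence in position
$2^{i-1}(2n-1)$. Index $k$ then plays the role of a program of about
$\log_2k$ bits. We take $M:=\sum_k\nu_k/(k(k+1))$ as universal semimeasure.

\medskip\noindent{\bf Randomness.}
For a computable measure $\mu$, a sequence $\omega$ is \emph{$\mu$-random}
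in the sense of Martin-L\"of iff
$\sup_tM(\omega_{1:t})/\mu(\omega_{1:t})<\infty$. The $\mu$-random sequences
have $\mu$-probability~1. Prefixing a string to a $\lambda$-random sequence
gives a $\lambda$-random sequence.

\begin{definition}[Predictors and convergence]
A predictor is a family of numbers $p(a|x)\ge0$, for $a\in\B$ and
$x\in\B^*$, with $p(0|x)+p(1|x)\le1$. A positive semimeasure $\nu$ is
identified with the predictor $\nu(a|x):=\nu(xa)/\nu(x)$. We say that $p$
converges to $\mu$ on $\omega$ if
$p(a|\omega_{<t})-\mu(a|\omega_{<t})\to0$ for both $a$. It \emph{converges
w.p.1} if this holds for every computable measure $\mu$ and $\mu$-almost
every $\omega$. It \emph{M.L.-converges} if this holds for every computable
measure $\mu$ and every $\mu$-random $\omega$.
\end{definition}

\begin{definition}[Loss]
Let $h_t(p,\mu):=\sum_a\bigl(\sqrt{p(a|\omega_{<t})}-
\sqrt{\mu(a|\omega_{<t})}\bigr)^2$, taken to be $0$ if $\mu(\omega_{<t})=0$.
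Put
\[
  L(p,\mu):=\E_\mu\Bigl[\sum_{t=1}^\infty h_t(p,\mu)\Bigr],\qquad
  L_p(k):=\max\{L(p,\nu_i):\ i\le k,\ \nu_i\text{ is a measure}\},
\]
with $\max\emptyset=0$. We say that $p$ has a \emph{computable loss bound} if
$L_p\le f$ for some computable $f:\N\to\N$.
\end{definition}

A computable loss bound implies convergence w.p.1. The notion is the same
for all standard numberings of the semimeasures, since they are computably
translatable into each other. We quote two facts from
\cite[Lemmas 4 and 10]{HM04}.

\begin{lemma}[Expected and individual bounds]\label{lemHM}
Let $\mu$ be a computable measure.
\begin{itemize}
\item[$(i)$] If $\nu$ is a semimeasure and $\nu\ge w\mu$ with $w>0$, then
$L(\nu,\mu)\le\ln w^{-1}$.
\item[$(ii)$] If $F:\B^\infty\to[0,\infty]$ is enumerable and
$\E_\mu[F]<\infty$, then $F(\omega)<\infty$ for every $\mu$-random $\omega$.
\end{itemize}
\end{lemma}

The semimeasure $W$ of Hutter and Muchnik M.L.-converges
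\cite[Thm.~8]{HM04} and satisfies $W\ge k^{-6}2^{-k}\nu_k$ whenever $\nu_k$
is a measure. By $(i)$ it has a computable loss bound.

\section{Oracles for Convergence with Probability 1}\label{secWP1}

We begin with the first row of the table. The tools developed for it also
give the second row.

\begin{theorem}[Price of convergence w.p.1]\label{thWP1}\mbox{}
\begin{itemize}
\item[$(i)$] $A$ computes a predictor that converges w.p.1 iff $A$ is high or
PA.
\item[$(ii)$] Every PA oracle computes a measure $\xi$ with
$L_\xi(k)\le\ln(k(k+1))$.
\item[$(iii)$] There is a constant $c$ such that every predictor $p$ computed
by a non-PA oracle has $L_p(cn)>\BB(n)$ for infinitely many $n$.
\end{itemize}
\end{theorem}

We test $p$ on noisy copies of a sequence $z$ and count the steps at which
it does badly (Lemma~\ref{lemCount}). Suppose that the count is infinite
whenever $z$ ends in a member of some $\Pi^0_1$ class $Q$. A sequence with a
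small count then cannot resemble a member of $Q$ for long, and $p$ tells us
for how long (Lemma~\ref{lemClock}). Proposition~\ref{proDich} turns this
into computing power.

Throughout this section $A$ computes $p$, and $\delta\in(0,\frac12]$ is
rational. Let $\theta_0:=\frac12-\delta$ and $\theta_1:=\frac12+\delta$. For
$z\in\B^\infty$ let $\mu_z$ be the measure under which the bits are
independent and $\omega_t=1$ has probability $\theta_{z_t}$. For
$\delta=\frac12$ this is the point mass on $z$. Since $\mu_z(x)$ depends only
on the first $\ell(x)$ bits of $z$, we may write $\mu_y(x)$ for strings $y$
with $\ell(y)\ge\ell(x)$. For $y\in\B^*$ and $a\in\B$, the expected error
\[
  e(ya):=\sum_{\ell(x)=\ell(y)}\mu_y(x)\,\bigl|p(1|x)-\theta_a\bigr|
\]
is $A$-computable. Compute it to within $\delta/8$ and compare the result
with $3\delta/8$. This gives an $A$-decidable set $\Bad$ of nonempty strings
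with
\begin{equation}\label{eqBad}
  \{y: e(y)>\delta/2\}\ \subseteq\ \Bad\ \subseteq\ \{y:e(y)>\delta/4\}.
\end{equation}
For finite or infinite $z$, let $N(z)$ be the number of prefixes of $z$ that
lie in $\Bad$.

\begin{lemma}[Error count]\label{lemCount}
Let $z\in\B^\infty$.
\begin{itemize}
\item[$(i)$] If $z$ is computable and $p$ converges w.p.1, then $N(z)<\infty$.
\item[$(ii)$] $N(z)\le64\,\delta^{-2}L(p,\mu_z)$.
\item[$(iii)$] If $N(z)<\infty$, then $A$ computes $z$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $e(z_{1:t})=\E_{\mu_z}|p(1|\omega_{<t})-\mu_z(1|\omega_{<t})|$.

$(i)$ The measure $\mu_z$ is computable, so $e(z_{1:t})\to0$ by bounded
convergence. Now use (\ref{eqBad}).

$(ii)$ For $r,r'\in[0,1]$ we have $|r-r'|\le2|\sqrt r-\sqrt{r'}|$. With
Jensen's inequality this gives $e(z_{1:t})^2\le4\E_{\mu_z}[h_t(p,\mu_z)]$.
Summing over $t$ yields $N(z)\,\delta^2/16\le4L(p,\mu_z)$.

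$(iii)$ For every $y$ we have $e(y0)+e(y1)\ge\theta_1-\theta_0=2\delta$, so at
least one of $y0,y1$ lies in $\Bad$. For large $t$, therefore, $z_t$ is the
unique $a$ with $z_{<t}a\notin\Bad$.
\end{proof}

Let $Q$ be a nonempty $\Pi^0_1$ class, given by a decidable tree
$\mathcal T$. Let $u_s$ be the lexicographically first string of length $s$
in $\mathcal T$. For a string $y$ and an integer $b\ge0$ put
\[
  \tau(y,b):=\min\{n\ge0:\ N(yu)>b\text{ for all }u\in\mathcal T
  \text{ of length }n\}.
\]
Suppose that $N(yq)=\infty$ for all $q\in Q$. Then the tree
$\{u\in\mathcal T:N(yu)\le b\}$ has no infinite path, so it is finite by
K\"onig's lemma. Hence $\tau(y,b)$ is finite and $A$ finds it by search.
Since $N$ does not decrease when a string is extended,
\begin{equation}\label{eqTau}
  N(yu_s)\le b\quad\Longrightarrow\quad s<\tau(y,b).
\end{equation}
We say that $p$ \emph{misses} $Q$ if $N(yq)=\infty$ for all $y\in\B^*$ and
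all $q\in Q$. We code a function $\varphi:\N\to\N$ by the sequence
\[
  z^\varphi:=u_{\varphi(1)}u_{\varphi(2)}u_{\varphi(3)}\dots
\]

\begin{lemma}[From error counts to growth bounds]\label{lemClock}
If $p$ misses $Q$, there is an $A$-computable function $R(b,j)$,
nondecreasing in both arguments, such that for all $\varphi$ and $b$,
\[
  N(z^\varphi)\le b\quad\Longrightarrow\quad\varphi(j)\le R(b,j)
  \ \text{ for all }j\in\N.
\]
\end{lemma}

\begin{proof}
Put $R(b,0):=0$ and
\[
  R(b,j+1):=R(b,j)+\max\{\tau(y,b):\ell(y)\le R(b,j)\}.
\]
This is $A$-computable. It is nondecreasing in $j$, and also in $b$ because
$\tau$ is. Assume $N(z^\varphi)\le b$ and let
$y^j:=u_{\varphi(1)}\dots u_{\varphi(j)}$, with $y^0=\epsilon$. By
(\ref{eqTau}) we have $\varphi(j+1)<\tau(y^j,b)$. Induction on $j$ gives
$\ell(y^j)\le R(b,j)$, and $\varphi(j)\le\ell(y^j)$.
\end{proof}

\begin{proposition}[Power of predictors that miss a class]\label{proDich}
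There is a constant $c$, depending only on $\mathcal T$ and $\delta$, such
that the following holds whenever $p$ misses $Q$.
\begin{itemize}
\item[$(i)$] If $p$ converges w.p.1, then $A$ is high.
\item[$(ii)$] If $L_p(cn)\le\BB(n)$ for almost all $n$, then $A$ computes
$\Halt$.
\end{itemize}
\end{proposition}

In $(ii)$ we cannot simply insert the loss bound into
Lemma~\ref{lemClock}, because that bound is the very function we want to
compute. Instead we proceed by induction. The first $n$ bits of $\Omega$
give the loss bound up to index $cn$, and one measure in this range then
gives bit $n+1$. That measure has a program of only $\log_2n+O(1)$ bits, so
it cannot contain the first $n$ bits of $\Omega$. It uses their current
approximation instead.

\begin{proof}
$(i)$ If $\varphi$ is computable, so is $z^\varphi$. Hence
$b:=N(z^\varphi)$ is finite by Lemma~\ref{lemCount}$(i)$, and
$\varphi(j)\le R(b,j)\le R(j,j)$ for all $j\ge b$. Thus $j\mapsto R(j,j)$
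dominates every computable function.

$(ii)$ Write $\fl rn:=2^{-n}\lfloor2^nr\rfloor$ and let
\[
  S(n):=\min\{s\in\N:\Omega_s\ge\fl\Omega n\}.
\]
This is finite because $\Omega$ is irrational. Since
$\Omega-\Omega_{S(n)}<2^{-n}$, every halting program of length at most $n$ is
counted in $\Omega_{S(n)}$. Hence $\BB(n)\le S(n)$. Define partial functions,
computable uniformly in $n$, by
\[
  \varphi_n(j):=\min\{s\in\N:\ \Omega_s\ge\fl{\Omega_j}n+2^{-n-1}\}.
\]
Call $n$ \emph{active} if binary digit $n+1$ of $\Omega$ is $1$. If $n$ is not
active, then $S(n+1)=S(n)$. If $n$ is active, then for every $j$,
\[
  \fl{\Omega_j}n+2^{-n-1}\ \le\ \fl\Omega n+2^{-n-1}\ =\ \fl\Omega{n+1}
  \ <\ \Omega,
\]
with equality in the first step when $j\ge S(n)$. So for active $n$,
\begin{equation}\label{eqActive}
  \varphi_n\text{ is total, and }\varphi_n(j)=S(n+1)\text{ for all }j\ge S(n).
\end{equation}

Consider the process that computes $\varphi_n(1),\varphi_n(2),\dots$ in turn
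and writes down the blocks $u_{\varphi_n(1)},u_{\varphi_n(2)},\dots$\,. Put
$\rho_n(x):=\mu_y(x)$ if at some time its output is a string $y$ with
$\ell(y)\ge\ell(x)$, and $\rho_n(x):=0$ otherwise. The $\rho_n$ are uniformly
enumerable semimeasures that depend only on $\mathcal T$ and $\delta$. Let
$c$ be their constant in (\ref{eqNum}). For active $n$, $\rho_n$ is the
measure $\mu_z$ with $z=z^{\varphi_n}$.

Let $d:=\lceil64\,\delta^{-2}\rceil$, and let $L_p(cn)\le\BB(n)$ for all
$n\ge n_0$. By Lemma~\ref{lemCount}$(ii)$,
\begin{equation}\label{eqSmall}
  N(z^{\varphi_n})\le d\,L_p(cn)\le d\,S(n)\qquad
  \text{for all active }n\ge n_0.
\end{equation}
Define an $A$-computable sequence by
\[
  t_{n_0}:=S(n_0),\qquad t_{n+1}:=\max\{t_n,\ R(d\,t_n,\,t_n)\}.
\]
We show $t_n\ge S(n)$ by induction. Assume it for $n$. If $n$ is not active,
then $S(n+1)=S(n)\le t_{n+1}$. If $n$ is active, then
$N(z^{\varphi_n})\le d\,t_n$ by (\ref{eqSmall}), so (\ref{eqActive}) and
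Lemma~\ref{lemClock} give
\[
  S(n+1)=\varphi_n(t_n)\le R(d\,t_n,\,t_n)\le t_{n+1}.
\]
Thus $A$ computes a function that dominates $\BB$, and so it computes
$\Halt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thWP1}]
Take $Q=Q_{\rm PA}$ and $\delta=\frac12$. If $A$ is not PA, then $p$ misses
$Q$ by Lemma~\ref{lemCount}$(iii)$, and $A$ does not compute $\Halt$.
Proposition~\ref{proDich} now gives $(iii)$ and the necessity in $(i)$.

Part $(ii)$ is the observation of \cite{FSY11} that a PA oracle computes a
measure $\xi\ge M$. Such measures exist: take $\xi(\epsilon)=1$,
$\xi(x0)=M(x0)$ and $\xi(x1)=\xi(x)-M(x0)$. Code a function
$\xi:\B^*\to[0,1]$ by interleaving binary expansions of its values. The codes
of measures $\xi\ge M$ form a nonempty $\Pi^0_1$ class, so a PA oracle
computes one of them. Lemma~\ref{lemHM}$(i)$ gives the loss bound.

The sufficiency in $(i)$ follows from $(ii)$ for PA oracles, and from
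Theorem~\ref{thUpper}$(i)$ below for high oracles.
\end{proof}

\section{Lower Bounds in Martin-L\"of Sense}\label{secLower}

For convergence on individual random sequences, being PA no longer helps.

\begin{theorem}[Price of M.L.-convergence]\label{thLower}
There is a constant $c$ such that, whenever $A$ computes an M.L.-converging
predictor $p$,
\begin{itemize}
\item[$(i)$] $A$ is high, and
\item[$(ii)$] $A$ computes $\Halt$, or $L_p(cn)>\BB(n)$ for infinitely many
$n$.
\end{itemize}
In particular, if $p$ has a computable loss bound, then $A$ computes $\Halt$.
\end{theorem}

We apply Proposition~\ref{proDich} to
\[
  Q_{\rm ML}:=\{q:\ M(q_{1:t})\le2^{-t}\text{ for all }t\}.
\]
This $\Pi^0_1$ class consists of $\lambda$-random sequences. It is nonempty,
because $M(x)\le2^{-\ell(x)}$ implies the same inequality for $x0$ or $x1$.
Its leftmost member is the sequence used in \cite[Thm.~6]{HM04}. What we need
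is that an M.L.-converging predictor misses $Q_{\rm ML}$. The reason is that
noisy copies of a random sequence are again random.

\begin{lemma}[Noisy copies of a random sequence]\label{lemNoisy}
Let $z$ be $\lambda$-random with $N(z)<\infty$. Then the set
\[
  \mathcal F_p:=\{\omega:\ \omega\text{ is $\lambda$-random and }
  p(1|\omega_{<t})\not\to\tfrac12\}
\]
has $\mu_z$-probability at least $\frac12$.
\end{lemma}

\begin{proof}
Let $C$ be the set of $\omega$ with $p(1|\omega_{<t})\to\frac12$. On $C$ we
have $|p(1|\omega_{<t})-\theta_{z_t}|\to\delta$. By Fatou's lemma and
(\ref{eqBad}),
\[
  \delta\,\mu_z(C)\le\liminf_{t\to\infty}e(z_{1:t})\le\delta/2.
\]
So $\mu_z(C)\le\frac12$, and it remains to show that $\mu_z$-almost every
sequence is $\lambda$-random.

Let $V_n$ be the set of $\omega$ with
$M(\omega_{1:t})>2^n\lambda(\omega_{1:t})$ for some $t$. These sets are
uniformly effectively open, $\lambda(V_n)\le2^{-n}$, and $\bigcap_nV_n$ is the
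set of sequences that are not $\lambda$-random. The function
$F(z'):=\sum_n\mu_{z'}(V_n)$ is enumerable. Averaging $\mu_{z'}$ over uniformly
distributed $z'$ gives $\lambda$, so $\E_\lambda[F]=\sum_n\lambda(V_n)\le1$.
Lemma~\ref{lemHM}$(ii)$ gives $F(z)<\infty$, and hence
$\mu_z(\bigcap_nV_n)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thLower}]
Fix any $\delta$. Since $p$ M.L.-converges, $\mathcal F_p$ is empty. Every
$yq$ with $q\in Q_{\rm ML}$ is $\lambda$-random, so $p$ misses $Q_{\rm ML}$ by
Lemma~\ref{lemNoisy}. Proposition~\ref{proDich} gives $(i)$ and $(ii)$. If
$L_p\le f$ with $f$ computable, then $L_p(cn)\le f(cn)\le\BB(n)$ for almost
all $n$, which proves the last claim.
\end{proof}

The proof tests $p$ only on $\lambda$ and on the measures $\mu_z$ with
computable $z$, for a single $\delta$ of our choice. So the theorem already
holds for independent coin flips of arbitrarily small bias, and convergence
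on individual sequences is needed for the fair coin only. The loss enters
only through Lemma~\ref{lemCount}$(ii)$, whose proof also works for the
squared error used in \cite{Sol78,Mil20}.

A predictor that is too weak fails on a large set of random sequences.

\begin{theorem}[Size of the failure set]\label{thDim}
Let $A$ compute $p$. Suppose that $p$ converges w.p.1 and $A$ is not high, or
that $p$ has a computable loss bound and $A$ does not compute $\Halt$. Then
\begin{itemize}
\item[$(i)$] there is an $A$-computable $\lambda$-random sequence $\alpha$
with $|p(1|\alpha_{<t})-\alpha_t|\le\frac14$ for almost all $t$, and
\item[$(ii)$] $\mathcal F_p$ has Hausdorff dimension $1$.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{proDich}, $p$ does not miss $Q_{\rm ML}$, whatever the
value of $\delta$. So for every $\delta$ there is a $\lambda$-random $z$ with
$N(z)<\infty$.

$(i)$ Take $\delta=\frac12$ and $\alpha=z$. Then
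$e(\alpha_{1:t})=|p(1|\alpha_{<t})-\alpha_t|$. Apply (\ref{eqBad}) and
Lemma~\ref{lemCount}$(iii)$.

$(ii)$ Let $0<\beta<1$. Choose $\delta$ so small that the binary entropy of
$\frac12+\delta$ exceeds $\beta$. By the law of large numbers,
$-\frac1t\log_2\mu_z(\omega_{1:t})$ tends to this entropy $\mu_z$-almost
surely. With Lemma~\ref{lemNoisy} we obtain a $t_0$ and a set
$G\subseteq\mathcal F_p$ with $\mu_z(G)>0$ such that
$\mu_z(\omega_{1:t})\le2^{-\beta t}$ for all $\omega\in G$ and $t\ge t_0$. If
the cylinders of strings $x^i$ of length at least $t_0$ cover $G$, then
$\sum_i2^{-\beta\ell(x^i)}\ge\mu_z(G)$. Hence $\mathcal F_p$ has dimension at
least $\beta$.
\end{proof}

\section{M.L.-Converging Clocked Semimeasures $W_T$}\label{secUpper}

We now show that both parts of Theorem~\ref{thLower} are tight.

\begin{theorem}[Optimal M.L.-converging predictors]\label{thUpper}\mbox{}
\begin{itemize}
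\item[$(i)$] Every high oracle $A$ computes an M.L.-converging semimeasure.
If $A$ is r.e., the semimeasure can be chosen enumerable.
\item[$(ii)$] $\Halt$ computes an M.L.-converging semimeasure $p$ with
$L_p(k)\le\ln(2k^6)$.
\item[$(iii)$] Some non-PA oracle computes an M.L.-converging semimeasure $p$
with $L_p(n)\le\BB(c'n)$ for a constant $c'$ and all $n$.
\end{itemize}
\end{theorem}

A non-PA oracle does not compute $\Halt$, so $(iii)$ matches both
Theorem~\ref{thWP1}$(iii)$ and Theorem~\ref{thLower}$(ii)$. That a high oracle
computes some M.L.-converging predictor could also be derived from the
learner of \cite{BS17} and Vovk's theorem \cite{Vov87}. To obtain
enumerability and the loss bounds, we modify the quasimeasures of
\cite{HM04}. A quasimeasure is cut off when it has lost too much mass. We cut
a semimeasure off when its mass is enumerated too slowly, as judged by a
clock $T$. The three parts correspond to three clocks.

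Fix rational semimeasures $\nu_k^s$, computable uniformly in $k$ and $s$,
that vanish on strings longer than $s$ and satisfy $\nu_k^s\nearrow\nu_k$ as
$s\to\infty$. For $n\in\N$ let
\[
  s_k(n):=\min\Bigl\{s:\sum_{\ell(x)=n}\nu_k^s(x)>1-2^{-n}\Bigr\}
  \ \in\ \{n,n+1,\dots,\infty\}.
\]
The relation $s_k(n)\le s$ is decidable. The total mass of $\nu_k$ on strings
of length $n$ does not increase with $n$. Therefore $\nu_k$ is a measure iff
all $s_k(n)$ are finite, and in that case $s_k$ is computable.

\begin{definition}[Clocked mixture]
A function $T:\N\to\N$ is a \emph{clock} if it dominates $s_k$ for every $k$
such that $\nu_k$ is a measure. A pair $(k,j)\in\N^2$ \emph{survives until}
$n\ge j$ if $s_k(m)\le T(m)$ for all $m$ with $j\le m\le n$. Put
\[
  \nu_{k,j}:=\sup\bigl\{\nu_k^{s_k(n)}:\ (k,j)\text{ survives until }n\bigr\},
  \qquad
  W_T:=\sum_{k,j}w_{k,j}\,\nu_{k,j},\qquad w_{k,j}:=\frac1{2k^4j^2},
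\]
where $\sup\emptyset=0$.
\end{definition}

If $(k,j)$ survives forever, then $\nu_{k,j}=\nu_k$, and this is a computable
measure. Otherwise $\nu_{k,j}$ is zero or one of the $\nu_k^s$, so it vanishes
on long strings. The weights sum to less than $1$, so $W_T$ is a semimeasure.

\begin{proposition}[Properties of $W_T$]\label{proWT}
Let $T$ be a clock.
\begin{itemize}
\item[$(i)$] $W_T$ is positive and computable from $T$. It is enumerable if
$T$ is enumerable.
\item[$(ii)$] If $s_k(m)\le T(m)$ for all $m\ge j$, then
$L(W_T,\nu_k)\le\ln(2k^4j^2)$.
\item[$(iii)$] $W_T$ M.L.-converges.
\end{itemize}
\end{proposition}

\begin{proof}
If $(k,j)$ survives forever, then $W_T\ge w_{k,j}\nu_k$. With
Lemma~\ref{lemHM}$(i)$ this proves $(ii)$. Since $T$ is a clock, every
computable measure $\mu$ satisfies $W_T\ge w\mu$ for some $w>0$. Taking
$\mu=\lambda$ shows that $W_T$ is positive.

$(i)$ To compute $\nu_{k,j}(x)$ to within $2^{-n}$, where
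$n\ge\max\{j,\ell(x)\}$, use $T$ to decide whether $(k,j)$ survives until $n$.
If it does not, the supremum is over a known finite set. If it does,
$\nu_k^{s_k(n)}$ has mass above $1-2^{-n}$ on the strings of length $\ell(x)$,
where $\nu_k$ has mass at most $1$. Hence
\[
  \nu_k^{s_k(n)}(x)\le\nu_{k,j}(x)\le\nu_k(x)\le\nu_k^{s_k(n)}(x)+2^{-n}.
\]
The sum of the weights converges computably, so $T$ computes $W_T$, and with
it the predictions $W_T(a|x)$. If $T$ is enumerable, survival until $n$ is an
r.e.\ property, so $W_T$ is enumerable.

$(iii)$ Let $\mu$ be a computable measure with $W_T\ge w\mu$. Let $\omega$ be
$\mu$-random, say $M(x)\le C\mu(x)$ for all prefixes $x$ of $\omega$. For
these prefixes $\mu(x)>0$ and
\begin{equation}\label{eqDom}
  \nu_{k,j}(x)\le\nu_k(x)\le2k^2M(x)\le2k^2C\mu(x).
\end{equation}
Fix $a\in\B$, write $x=\omega_{<t}$, and put
\[
  \Delta_{k,j}(t):=\frac{|\nu_{k,j}(xa)-\mu(a|x)\,\nu_{k,j}(x)|}{\mu(x)}.
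\]
Both terms in the numerator lie in $[0,\nu_{k,j}(x)]$, so
$\Delta_{k,j}(t)\le2k^2C$. Moreover,
\[
  |W_T(a|x)-\mu(a|x)|
  =\frac{|W_T(xa)-\mu(a|x)W_T(x)|}{W_T(x)}
  \le\frac1w\sum_{k,j}w_{k,j}\,\Delta_{k,j}(t).
\]
Since $\sum_{k,j}w_{k,j}k^2<\infty$, dominated convergence reduces the claim to
showing that $\Delta_{k,j}(t)\to0$ for each fixed pair.

This is clear if $\nu_{k,j}$ vanishes on long strings. Otherwise
$\nu:=\nu_{k,j}$ is a computable measure, and so is
$\rho:=\frac12(\mu+\nu)\ge\frac12\mu$. The function $\sum_th_t(\rho,\mu)$ is
enumerable and has $\mu$-expectation at most $\ln2$. By Lemma~\ref{lemHM} it
is finite at $\omega$, so $\rho$ converges to $\mu$ on $\omega$. Finally,
\[
  \rho(a|x)-\mu(a|x)=\frac{\nu(xa)-\mu(a|x)\nu(x)}{\mu(x)+\nu(x)},
\]
and (\ref{eqDom}) gives
$\Delta_{k,j}(t)\le(1+2k^2C)\,|\rho(a|x)-\mu(a|x)|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thUpper}]
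$(i)$ A high oracle computes a function $g=\Phi_i^A$ that dominates all
computable functions, and $g$ is a clock. Now let $A$ be r.e., with finite
approximations $A_s$. Let $T(n)$ be the least $s$ such that $\Phi_i^{A_s}(n)$
halts within $s$ steps, outputs at most $s$, and receives the same oracle
answers as it would from $A$. Then $T\ge g$ is an $A$-computable clock. It is
enumerable, because a wrong oracle answer is eventually revealed by the
enumeration of $A$. Apply Proposition~\ref{proWT}.

$(ii)$ Let $T(m)$ be the largest finite number among
$1,s_1(m),\dots,s_m(m)$. This clock is computable from $\Halt$. For every
measure $\nu_k$, Proposition~\ref{proWT}$(ii)$ applies with $j=k$.

$(iii)$ We build $T$ by finite extensions, as the union of finite sequences
$\sigma_0\subset\sigma_1\subset\cdots$ of natural numbers, with $\sigma_0$
empty. The diagonalization is standard. The point is that $\sigma_n$ has a
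description of $O(n)$ bits.

Let $J_i:=\{k\le i:\nu_k\text{ is a measure}\}$. At stage $i\ge1$, call a
proper extension $\sigma$ of $\sigma_{i-1}$ \emph{admissible} if
\[
  s_k(m)\le\sigma(m)\qquad\text{for all }k\in J_i\text{ and }
  \ell(\sigma_{i-1})<m\le\ell(\sigma).
\]
Admissible extensions exist. Admissibility is decidable, uniformly in $J_i$
and $\sigma_{i-1}$.
\begin{itemize}
\item[]\emph{Case 1.} There are an admissible $\sigma$ and an $n$ such that
$\Phi_i^\sigma(n)$ and $\Phi_n(n)$ halt with the same value. Let $\sigma_i$ be
the first such $\sigma$ found by a fixed search.
\item[]\emph{Case 2.} There are none. Let $\sigma_i$ be the first admissible
extension.
\end{itemize}
Since the sets $J_i$ increase, every initial segment of $T$ longer than
$\sigma_{i-1}$ is admissible at stage $i$. In particular, if $\nu_k$ is a
measure, then $s_k(m)\le T(m)$ for all $m\ge\ell(\sigma_k)$. So $T$ is a
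clock, and $p:=W_T$ M.L.-converges and is computable from $T$.

Suppose that $\Phi_i^T$ is a member of $Q_{\rm PA}$. Then stage $i$ was in
Case~2. Given $n$, search for an admissible $\sigma$ for which
$\Phi_i^\sigma(n)$ halts, and output its value. The search always succeeds,
because long initial segments of $T$ qualify. So it defines a total
computable function $\Phi_r$. For $n=r$ it finds an admissible $\sigma$ with
$\Phi_i^\sigma(r)=\Phi_r(r)$, which contradicts Case~2. Hence $T$ is not PA.

By Proposition~\ref{proWT}$(ii)$ we have
$L_p(n)\le\ln(2n^4\ell(\sigma_n)^2)$. The sequence $\sigma_n$ can be computed
from $2n$ bits: $n$ bits specify $J_n$, and $n$ bits say which case occurred
at each stage. So for a suitable constant $c'$, some program of length at
most $c'n$ prints $2n^4\ell(\sigma_n)^2$ zeros and halts. This gives
$L_p(n)\le\BB(c'n)$.
\end{proof}

We collect the results on oracles.

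\begin{theorem}[Classification]\label{thClass}
An oracle computes a predictor
\begin{itemize}
\item[$(i)$] that converges w.p.1 iff it is high or PA,
\item[$(ii)$] that has a computable loss bound iff it is PA,
\item[$(iii)$] that M.L.-converges iff it is high,
\item[$(iv)$] that M.L.-converges and has a computable loss bound iff it
computes $\Halt$.
\end{itemize}
There is an oracle that satisfies $(ii)$ and $(iii)$ but not $(iv)$.
\end{theorem}

\begin{proof}
Parts $(i)$ and $(ii)$ follow from Theorem~\ref{thWP1}, and parts $(iii)$ and
$(iv)$ from Theorems~\ref{thLower} and~\ref{thUpper}. For the last claim apply
Sacks's theorem to a low PA oracle $B$. The resulting $A$ is PA, and it
satisfies $A<_TB'\equiv_T\Halt$ and $A'\equiv_TB''\equiv_T\emptyset''$.
\end{proof}

By $(iv)$, every oracle that computes the predictions of the semimeasure $W$
of \cite{HM04} computes $\Halt$. On the other hand, there are high r.e.\ sets
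strictly below $\Halt$. By Theorem~\ref{thUpper}$(i)$, each of them computes an
enumerable semimeasure with the convergence property of
\cite[Thm.~8]{HM04}.

\section{Weaker \& Stronger Notions of Randomness}\label{secOther}

One might also try to improve $W$ by asking for convergence on more
sequences. A sequence $\omega$ is \emph{computably random} if
$\rho(\omega_{1:t})/\lambda(\omega_{1:t})$ is bounded for every computable
measure $\rho$. This notion is weaker than M.L.-randomness, and it looks like
the natural one for a mixture of computable measures. But for this notion no
oracle suffices.

\begin{theorem}[Non-convergence on computably random sequences]\label{thCR}
Let $p$ be any predictor with $p(z_t|z_{<t})\to1$ for every computable
sequence $z$. Then there is a computably random $\omega$ with
$\limsup_tp(\omega_t|\omega_{<t})=1$.
\end{theorem}

The usual construction of a computably random sequence
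\cite[Ch.~7]{Nie09} follows a computable sequence during each stage. We let
each stage last until $p$ has become confident.

\begin{proof}
List the computable measures as $\rho_1,\rho_2,\dots$, not effectively. Start
with $m_0:=0$ and $x^0:=\epsilon$. Suppose that $m_{i-1}(x^{i-1})<1$. Choose a
rational $\gamma_i>0$ so small that
$m_i:=m_{i-1}+\gamma_i\rho_i/\lambda$ still has $m_i(x^{i-1})<1$. The
function $m_i$ is computable, and $m_i(x)$ is the average of $m_i(x0)$ and
$m_i(x1)$. So if $m_i(x)<1$, we can find by search an $a$ with $m_i(xa)<1$.
Iterating gives a computable $z$ extending $x^{i-1}$ with $m_i(z_{1:t})<1$ for
all $t\ge\ell(x^{i-1})$. Choose $t>\ell(x^{i-1})$ with
$p(z_t|z_{<t})>1-1/i$, and put $x^i:=z_{1:t}$.

Let $\omega$ be the limit of the $x^i$. Then
$\limsup_tp(\omega_t|\omega_{<t})=1$. A prefix $x$ of $\omega$ that extends
$x^{i-1}$ lies between $x^{j-1}$ and $x^j$ for some $j\ge i$, so
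$\gamma_i\rho_i(x)/\lambda(x)\le m_j(x)<1$. Hence $\omega$ is computably
random.
\end{proof}

In the other direction, one might hope to avoid the halting problem by asking
for convergence on fewer sequences. A sequence is \emph{weakly 2-random} if it
lies in no $\lambda$-null set of the form $\bigcap_nV_n$, where the $V_n$ are
decreasing and uniformly effectively open. It is \emph{2-random} for $\mu$ if
it is $\mu$-random relative to $\Halt$. For $\lambda$, weak 2-randomness lies
strictly between M.L.-randomness and 2-randomness \cite{Nie09}. The need for
$\Halt$ persists for weak 2-randomness and disappears for 2-randomness.

\begin{theorem}[Where the halting problem stops being necessary]\mbox{}
\begin{itemize}
\item[$(i)$] If $A$ computes a predictor that has a computable loss bound and
converges to $\lambda$ on all weakly 2-random sequences, then $A$ computes
$\Halt$.
\item[$(ii)$] Some low oracle computes a predictor that has a computable loss
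bound and converges to every computable measure $\mu$ on all sequences that
are 2-random for $\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Let $A$ compute $p$, let $L_p\le f$ with $f$ computable, and suppose that
$A$ does not compute $\Halt$. Take $\delta=\frac12$.

We first show, following \cite[Prop.~2.8]{GMN19}, that every nonempty
$\Pi^0_1$ class $Q$ has a member $q$ with $N(q)<\infty$. If not, then
$\tau(\epsilon,\cdot)$ is total and $A$-computable. Let $\rho_n$ be the point
mass on $u_s000\dots$ if $\Phi_n(n)$ halts after exactly $s$ steps, and let
$\rho_n=0$ if it never halts. Take $c$ from (\ref{eqNum}). In the halting case
Lemma~\ref{lemCount}$(ii)$ gives $N(u_s)\le256f(cn)$, so
$s<\tau(\epsilon,256f(cn))$ by (\ref{eqTau}). Then $A$ computes $\Halt$, a
contradiction.

Now we build nonempty $\Pi^0_1$ classes
$Q_{\rm ML}=Q_0\supseteq Q_1\supseteq\cdots$. Each has positive measure,
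because a null $\Pi^0_1$ class contains no $\lambda$-random sequence. Let
$\bigcap_nV_n$ be the $i$th of the countably many null sets in the definition
of weak 2-randomness. Choose $n$ with $\lambda(V_n)<\lambda(Q_{i-1})$. Then
$Q_{i-1}\setminus V_n$ is a nonempty $\Pi^0_1$ class, so it has a member $q$
with $q_{1:t}\notin\Bad$ for some $t>i$. Let $Q_i$ consist of the members of
$Q_{i-1}\setminus V_n$ that extend $q_{1:t}$.

By compactness there is an $\omega\in\bigcap_iQ_i$. It is weakly 2-random,
and $|p(1|\omega_{<t})-\omega_t|\le\frac14$ for infinitely many $t$. So $p$
does not converge to $\lambda$ on $\omega$.

$(ii)$ Take $\xi$ from Theorem~\ref{thWP1}$(ii)$ for a low PA oracle. Then
$\sum_th_t(\xi,\mu)$ is enumerable relative to $\Halt$ and has finite
$\mu$-expectation. Apply Lemma~\ref{lemHM}$(ii)$ relative to $\Halt$.
\end{proof}

\section{Conclusions}\label{secConc}

We asked how far the positive result of Hutter and Muchnik can be improved.
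Their predictor can be made Turing incomplete and remain an enumerable
semimeasure, but it must stay high. Incompleteness raises the worst-case loss
on the first $k$ measures from $O(\log k)$ to $\BB(\Theta(k))$ for infinitely
many $k$. The class of sequences cannot be enlarged to the computably random
ones. Theorem~\ref{thClass} also shows that the two guarantees cannot be
merged effectively: no algorithm turns a predictor with Solomonoff's bound
and an M.L.-converging predictor into one predictor with both properties.

We leave two questions open. The first is whether a high oracle is necessary
for convergence on all weakly 2-random sequences when no loss bound is
required. The second is whether the loss $\BB(O(k))$ of
Theorem~\ref{thUpper}$(iii)$ can be attained by an M.L.-converging
\emph{enumerable} semimeasure of incomplete degree.

\end{document}
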